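# Variational Inference in Polynomial Time for Homogeneous Complex and Block-Affine Real Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field variational inference recovers the real log canonical threshold (RLCT) $\lambda$ of a singular model if a resolution of singularities is supplied. We ask what can be computed without one, in time polynomial in the dimension $d$. Our results concern polynomial models and the evidence formed from the average log-likelihood.

First, take complex parameters, a Gaussian prior, and a model of bounded degree that is weighted homogeneous about the true parameter $0$. An explicit annealed variational family then approximates the log evidence within any additive error $\varepsilon$, in a number of steps polynomial in $d$, the sample size, the magnitude of the coefficients and $1/\varepsilon$. Second, take a real model that is affine in each of a fixed number $L$ of parameter blocks. Randomized coordinate ascent over a complexified autoregressive flow approximates its local RLCT within a factor $L+\varepsilon$ in polynomial time, and for $L\ge2$ every fixed factor below $(L+1)/2$ is NP-hard. Third, for real homogeneous quadratic models it is NP-hard to approximate the RLCT, or the negative log evidence, within a factor $d^{1-\varepsilon}$. In both algorithms plurisubharmonicity takes the place of log-concavity.

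## 1. Introduction

Variational inference (VI) replaces integration by optimization [1]. For a prior $\varphi$ and an average log-likelihood ratio $K\ge0$, every distribution $q$ gives an evidence lower bound,

$$\mathrm{ELBO}(q)=-n\,\mathbb E_qK-\mathrm{KL}(q\,\|\,\varphi)\le\log Z(n),\qquad Z(n)=\int e^{-nK(w)}\varphi(w)\,dw .$$

The bound is useful when a nearly tight $q$ exists and can be found. Global convergence guarantees typically assume log-concavity [2, 3], which singular models such as neural networks and tensor factorizations lack. For these models Watanabe [4] showed that

$$\log Z(n)=-\lambda\log n+(m-1)\log\log n+O(1),\tag{1.1}$$

where the RLCT $\lambda$ and its multiplicity $m$ are read from a resolution of singularities.

Bhattacharya et al. [5] and Plummer et al. [6] showed that mean-field VI and its coordinate ascent algorithm recover the first term of (1.1) in the resolved coordinates. Such coordinates are rarely available. Plummer et al. ask whether normalizing flows can do without them, and whether richer families can recover the second term. They also observe that (1.1) becomes accurate only beyond a sample size that grows with the dimension.

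In this article we study these questions under the requirement that the computation be polynomial in the dimension. We take $K$ proportional to $|f|^2$ for a polynomial map $f$. This function is far from convex, but on complex parameters it is plurisubharmonic, and we use that fact in two ways.

For weighted homogeneous complex models it excludes bottlenecks, so that an annealed family attains the log evidence to any accuracy at every $n$ (Theorem 3.1). For real models that are affine in each of $L$ blocks, it makes every stage of a complexified autoregressive flow a geodesically convex problem. For fixed $L$ this gives the local RLCT within a factor $L+\varepsilon$ (Theorem 3.2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first result has no analogue for real quadratic models, and the ratio in the second is optimal up to a factor of two (Theorem 4.1).

Previous methods for the RLCT do not come with guarantees of this kind. Wei and Lau [7] train a flow to imitate a resolution map, and Lau et al. [8] estimate the local RLCT by Langevin sampling. Sergeant-Perthuis et al. [9] compute it exactly in dimension two. For the related problem of codimension, Chen and Ye [10] give efficient upper and lower bounds that are polynomially far apart.

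Several of our tools are borrowed. The variance inequality (A.1) is a known consequence of Hörmander's estimate [11], and underlies the complex Prékopa theorem of Berndtsson [12] and Cordero-Erausquin [13]. The annealed bound is that of Neal [14]; see also [15]. Lemma 3.2 is an instance of the minimum principle of Kiselman [16] and Loeb [17]. Optimizing over covariances, and bounding the optimum by integer invariants, are ideas from operator and tensor scaling [18, 19]. The averaging in Lemma 3.3 has a finite-field counterpart in [20, Section 6].

Section 2 fixes notation and lists the results we quote. Section 3 presents the algorithms, Section 4 proves the hardness results, and Section 5 lists open questions. The lemmas are proved in Appendix A.

## 2. Background

### 2.1. Problem Setup and Notation

Let $f\not\equiv0$ be a vector of polynomials in $d$ variables with $f(0)=0$. Each observation is $f(w)$ plus standard Gaussian noise, and the true parameter is $0$. The real model and the complex model have evidences

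$$Z_{\mathbb R}(n)=\mathbb E\,e^{-n|f(x)|^2/2},\qquad Z_{\mathbb C}(n)=\mathbb E\,e^{-n|f(z)|^2}.$$

Here $x$ is standard Gaussian on $\mathbb R^d$, and $z$ is standard complex Gaussian, with density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$. In the real model $f$ has real coefficients. We write $F_{\mathbb R}=-\log Z_{\mathbb R}$ and $F_{\mathbb C}=-\log Z_{\mathbb C}$. As in [6], these are the deterministic evidences, built from the average log-likelihood.

We consider two classes of maps.

- The map $f$ is **weighted homogeneous** if $f_i(t^{a_1}w_1,\dots,t^{a_d}w_d)=t^{b_i}f_i(w)$ for all $t$ and $i$, where the $a_k$ and $b_i$ are positive integers.
- The map $f$ is **block-affine** if $w=(w_1,\dots,w_L)$, with blocks of sizes $d_1,\dots,d_L$, and $f$ is affine in each block separately. It is **multilinear** if it is linear in each block.

The first class contains tensor decompositions and networks with monomial activations at the zero function. It also contains $f=\bigotimes_jw_j^{\otimes k_j}$. In the radii $u_j=|w_j|$, the complex posterior of this map is the standard form $u^{h}e^{-nu^{2k}}$ of [6], with $h_j=2d_j-1$ and a Gaussian amplitude.

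The second class is closed under translation, so it covers every true parameter. It contains deep linear networks with biases, and matrix and tensor factorizations with arbitrary designs.

The letters $c,C$ denote positive constants, absolute unless stated otherwise. To approximate a number $t>0$ within a factor $\alpha$ is to return a number in $[t,\alpha t]$.

### 2.2. Singular Models

The local RLCT $\lambda=\lambda(f)$ is the supremum of the $s$ for which $|f|^{-2s}$ is integrable near $0\in\mathbb R^d$. It is the coefficient in (1.1) when the prior is restricted to a small neighborhood of the truth. It is additive over sums of squares in disjoint variables [4].

The value is the same for every model whose divergence is comparable to $|f|^2$ near the truth. Results on $\lambda$ for block-affine maps therefore also cover discrete Bayesian networks with $L$ nodes, some of them hidden, at interior parameters.

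The same definition on $\mathbb C^d$ gives $\lambda_{\mathbb C}$. For small balls $U\subset\mathbb C^d$ about $0$ and large $n$,

$$\mathrm{vol}\{w\in U:|f(w)|\le n^{-1/2}\}\ge c_{U,f}\,n^{-\lambda_{\mathbb C}},\qquad \frac1{\deg f}\le\lambda_{\mathbb C}\le2\lambda .\tag{2.1}$$

The first two inequalities are in [21, 1.7(3) and 1.4(8)]. For the last, resolve the ideal of $f$ over $\mathbb R$. Then $\lambda_{\mathbb C}$ is a minimum over the divisors that meet the fiber above $0$, and $2\lambda$ is the same minimum over those that meet it in a real point. This is the argument of Saito [22, Corollaries 1 and 2].

### 2.3. Plurisubharmonic Functions and Invariants

A continuous function on $\mathbb C^d$ is *plurisubharmonic* (psh) if it satisfies the sub-mean inequality on circles in every complex line. The property is preserved by averages and by composition with holomorphic maps. We quote three classical results.

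**(H)** Let $W$ be a ball, and let $U$ be smooth with $(\partial^2U/\partial w_j\partial\bar w_k)\succeq I$. Every square-integrable $\bar\partial$-closed $(0,1)$-form $\alpha$ on $W$ equals $\bar\partial u$ for some $u$ with $\int_W|u|^2e^{-U}\le\int_W|\alpha|^2e^{-U}$ [11].

**(FR)** A matrix trigonometric polynomial that is positive definite on the unit circle equals $g(\zeta)g(\zeta)^*$ there, for a matrix polynomial $g$ that is invertible on the closed disc [23].

**(I)** The polynomial invariants of a finite-dimensional rational representation of $GL_e(\mathbb C)$ are finitely generated. The homogeneous invariants of positive degree all vanish at a point exactly when its orbit closure contains $0$. The $SL_e$-invariants of covariant tensors are spanned by complete contractions with copies of the Levi-Civita tensor [24].

## 3. Variational Inference in Polynomial Time

### 3.1. Annealed Inference for Homogeneous Complex Models

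Put $V=n|f|^2$ and $W=\{w\in\mathbb C^d:|w|<R\}$. For $0\le k\le S$ let

$$U_k(w)=|w|^2+\tfrac kSV(w),\qquad \mu_k\propto e^{-U_k}1_W .$$

Draw $w^{(0)}$ from the truncated prior $\mu_0$. At step $k$, from the state $w=w^{(k-1)}$, propose $w'=w+s\xi$ with $\xi\sim N(0,I_{2d})$. Accept with probability $\frac12 1_W(w')\min\{1,e^{U_k(w)-U_k(w')}\}$. Let $q$ be the law of $w^{(S)}$, and set

$$\log\hat Z=\log\varphi(W)-\frac1S\sum_{k=0}^{S-1}V(w^{(k)}).$$

Each step evaluates $f$ once. The procedure uses neither a resolution nor the weights $a_k$.

**Theorem 3.1.** *Let $f$ be weighted homogeneous of degree at most $p$. Put $N=2+n\|f\|_1^2$, where $\|f\|_1$ is the sum of the moduli of its coefficients. For every $n>0$ and $\varepsilon\in(0,1]$, there are explicit $R$, $s$ and*

$$S\le\varepsilon^{-1}N^4\big(Cd\log(dN/\varepsilon)\big)^{Cp}$$

*such that $\mathrm{ELBO}(q)$ and $\mathbb E\log\hat Z$ both lie in $[\log Z_{\mathbb C}(n)-\varepsilon,\ \log Z_{\mathbb C}(n)]$. Moreover, for $0<t\le1$,*

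$$\mathbb P\big(|\log\hat Z-\log Z_{\mathbb C}(n)|>t\big)\le3\varepsilon/t^2 .$$

The error is additive. The bound therefore captures the $\log\log n$ term and the constant term, and it is equally accurate before the asymptotic regime begins.

#### 3.1.1. Absence of Bottlenecks

Call a function *invariant* if it is unchanged by the rotations $w\mapsto(e^{ia_1\theta}w_1,\dots,e^{ia_d\theta}w_d)$. The functions $U_k$ are invariant, and each step of the chain commutes with these rotations. The next lemma is proved in Appendix A.1.

**Lemma 3.1.** *Let $R\ge1$, let $G\ge1$ bound the Lipschitz constants of the $U_k$ on $W$, and take $s=1/(20dG)$. On invariant functions of mean zero in $L^2(\mu_k)$, the transition operator of step $k$ has norm at most $1-\gamma$, where $\gamma=s^2/(3300d)$.*

*Proof of Theorem 3.1.* Write $Z=Z_{\mathbb C}(n)$ and $Z_W=\int_We^{-V}\varphi$. Since $V\le1$ for $|w|\le N^{-1/2}$, we have $Z\ge e^{-2}(dN)^{-d}$. Also $\varphi(W^c)\le2^de^{-R^2/2}$. The choice

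$$R^2=2\big(d+2+d\log(dN)+\log(4/\varepsilon)\big)$$

therefore gives $0\le\log Z-\log Z_W\le\varepsilon/2$.

On $W$ we have $V\le B:=NR^{2p}$, and we may take $G=4pB$. Set $S=\lceil10B^2/(\gamma\varepsilon)\rceil$, which has the stated size, and $\eta=B/S\le\gamma\varepsilon/10$.

Let $\nu_k$ be the law of $w^{(k)}$, and let $\chi_k=\|d\nu_k/d\mu_k-1\|_{L^2(\mu_k)}$. All these densities are invariant, and $e^{-\eta}\le d\mu_{k+1}/d\mu_k\le e^\eta$. Lemma 3.1 and the triangle inequality give

$$\chi_{k+1}\le(1-\gamma)e^{\eta/2}(\chi_k+2\eta)\le e^{-\gamma/2}(\chi_k+2\eta).$$

As $\chi_0=0$, it follows that $\chi_k\le4\eta/\gamma$ for all $k$. In particular,

$$\log Z_W-\mathrm{ELBO}(q)=\mathrm{KL}(\nu_S\|\mu_S)\le\chi_S^2\le\varepsilon/2 .$$

Step $k$ preserves $\mu_k$, so induction on $k$ gives $\mathbb E\hat Z=Z_W$. Hence $\mathbb E\log\hat Z\le\log Z$. In the other direction, $\log Z_W=\log\varphi(W)+\sum_{k<S}\log\mathbb E_{\mu_k}e^{-V/S}$. By Hoeffding's lemma,

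$$\log Z_W-\mathbb E\log\hat Z\le\sum_{k<S}\Big(\eta\chi_k+\frac{\eta^2}8\Big)\le\frac{5B^2}{\gamma S}\le\frac\varepsilon2 .$$

Finally, $X=\hat Z/Z$ satisfies $\mathbb E(X-1-\log X)\le\varepsilon$. The integrand is nonnegative, and it is at least $t^2/3$ when $|\log X|>t$. Markov's inequality completes the proof. ∎

#### 3.1.2. Consequences for Real Models

For multilinear maps, the number computed above determines the real free energy up to a factor independent of $d$ and $n$.

**Corollary 3.1.** *If $f$ is real and multilinear in $L$ blocks, then for every $n>0$,*

$$2^{1-L}F_{\mathbb R}(n)\le F_{\mathbb C}(n)\le(L+1)^LF_{\mathbb R}(n).$$

*As $n\to\infty$, the ratio $F_{\mathbb C}(n)/F_{\mathbb R}(n)$ has a limit in $[1,2]$, whatever the value of $L$.*

The proof is in Appendix A.2.

### 3.2. Coordinate Ascent for Block-Affine Real Models

We now drop homogeneity. A *flow* generates the blocks in order as $w_j=g_j(w_1,\dots,w_{j-1})z_j$. The $g_j$ are invertible matrices and the $z_j$ are independent standard complex Gaussians. Define $M_j=M_j(w_1,\dots,w_{j-1})$ by

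$$M_jw_j=f(w_1,\dots,w_j,0,\dots,0)-f(w_1,\dots,w_{j-1},0,\dots,0).$$

These increments are martingale differences. When $f(0)=0$, the negative ELBO of the flow at $n=1$ is therefore

$$\mathbb E\sum_{j=1}^L\Big(\|g_j\|_F^2-\log|\det g_j|^2-d_j+\|M_jg_j\|_F^2\Big).\tag{3.1}$$

Other sample sizes correspond to $\sqrt nf$. With real matrices and real Gaussians, (3.1) is twice the negative ELBO in the real model.

The minimum of (3.1) obeys a recursion, which we define for all complex block-affine $f$, with or without a constant term. Let $f_x=f(x,\cdot)$ be $f$ with its first block fixed at $x$, and let $A_f$ be the matrix that stacks $I$ above $M_1$. Put $\Psi=0$ when no blocks remain, and otherwise

$$\Phi_f(g)=\|A_fg\|_F^2-\log|\det g|^2-d_1+\mathbb E\,\Psi(f_{gz}),\qquad\Psi(f)=\inf_g\Phi_f(g).\tag{3.2}$$

By backward induction, $\Psi(f)$ is at most the cost (3.1) of any flow.

**Theorem 3.2.** *Fix $L$. Given the rational coefficients of a real block-affine $f\not\equiv0$ with $L$ blocks and $f(0)=0$, and given $\varepsilon>0$, a randomized algorithm returns $\hat\lambda$ such that, with probability at least $2/3$,*

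$$\lambda\le\hat\lambda\le(L+\varepsilon)\lambda .$$

*Its running time is polynomial in the input length and $1/\varepsilon$.*

The degree of the polynomial depends on $L$. The proof consists of four lemmas, proved in Appendices A.3 to A.6.

#### 3.2.1. Convexity of the Stages

Let $\|f\|$ be the Euclidean norm of the nonconstant coefficients of $f$.

**Lemma 3.2.** *The function $\Psi$ is psh in the coefficients of $f$, and*

$$0\le\Psi(f)\le d\log(1+\|f\|^2),\qquad\big|\Psi(f)^{1/2}-\Psi(f')^{1/2}\big|\le\|f-f'\| .$$

*For Hermitian $H\ne0$, the function $t\mapsto\Phi_f(ge^{tH})$ is strictly convex. A minimizer $g$ exists and satisfies $\|A_fg\|_{\mathrm{op}}\le1$. Its covariance $gg^*$ is unique and continuous in $f$.*

#### 3.2.2. The Variational Coefficient

Since $\Psi$ is psh and $\Psi(e^{i\theta}f)=\Psi(f)$, the value $\Psi(\sqrt nf)$ is convex in $\log n$. The limit $\rho=\lim_{n\to\infty}\Psi(\sqrt nf)/\log n$ therefore exists, and

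$$\Psi(\sqrt nf)\le\Psi(f)+\rho\log n\qquad(n\ge1).\tag{3.3}$$

**Lemma 3.3.** *If $f\not\equiv0$ is real and $f(0)=0$, then $2\lambda\le\rho\le L\lambda_{\mathbb C}\le2L\lambda$. Moreover, the optimal covariances in (3.2) for $\sqrt nf$ define a real flow whose ELBO is at least $-L\lambda\log n-O(1)$.*

Block mean-field VI admits no such factor. For $f=\langle u,v\rangle$ on $\mathbb R^k\times\mathbb R^k$ we have $\lambda=1/2$. If $u$ and $v$ are independent with second moment matrices $X$ and $Y$, then

$$-\mathrm{ELBO}\ge\tfrac n2\,\mathrm{tr}(XY)-\tfrac12\log\det(XY)-k\ge\tfrac k2(\log n-1).$$

#### 3.2.3. Length of the Pre-Asymptotic Regime

The slope $\rho$ is already visible when $\log n$ is polynomial in the input length.

**Lemma 3.4.** *If $f$ has integer coefficients, then $\Psi(\sqrt nf)\ge\rho\log n-CLd^2$ for all $n\ge1$.*

#### 3.2.4. Convergence of Coordinate Ascent

Let $(H_k)$ be the basis $E_{aa}$, $E_{ab}+E_{ba}$, $i(E_{ab}-E_{ba})$ of the Hermitian matrices. The algorithm tries the moves $g\mapsto g(I\pm\eta H_k)$, and accepts one whenever the estimated ELBO rises by more than a threshold. It estimates the expectation in (3.2) by sampling, calling itself on the remaining blocks.

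**Lemma 3.5.** *Fix $L$, and let $f$ have coefficients in $\mathbb Q(i)$. This procedure computes $\Psi(f)$ within $\varepsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$.*

*Proof of Theorem 3.2.* Clear denominators, which does not change $\lambda$. By (3.3) and Lemmas 3.2 and 3.4,

$$|\Psi(\sqrt nf)-\rho\log n|\le CLd^2+d\log(1+\|f\|^2).$$

Take $n=4^k$, with $k$ a large enough polynomial in the input length and $1/\varepsilon$. The coefficients of $\sqrt nf$ then have polynomially many bits. Lemma 3.5, followed by a small upward correction, gives $\hat\lambda$ with $\rho/2\le\hat\lambda\le\rho/2+\varepsilon/(2L)$. Now apply Lemma 3.3 and the bound $\lambda\ge1/(2L)$ from (2.1). ∎

## 4. Hardness for Real Models

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. The following problems are NP-hard, even for integer coefficients of magnitude $O(d)$.*

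1. *Approximating $\lambda$ within a factor $d^{1-\varepsilon}$, when the components of $f$ are real quadratic forms.*
2. *Approximating $F_{\mathbb R}(n)$ at $n=d$ within a factor $d^{1-\varepsilon}$, for the same class.*
3. *For each fixed $L\ge2$, approximating $\lambda$ within a factor $(L+1)/2-\varepsilon$, when $f$ is real and block-affine with $L$ blocks.*

For the polynomials in part 2, Theorem 3.1 computes $F_{\mathbb C}(d)$ to any fixed accuracy in polynomially many steps.

### 4.1. Quadratic Models

We reduce from positive one-in-three satisfiability, which is NP-complete [25]. Given an instance with $r$ variables, let $x=(x_0,\dots,x_r)$. Let $Q(x)$ list the forms $x_i^2-x_0^2$, together with $x_0(x_0+x_i+x_j+x_k)$ for each clause $\{i,j,k\}$. Satisfying assignments correspond to zeros $x^*\in\{\pm1\}^{r+1}$ of $Q$ with $x^*_0=1$. For $y\in\mathbb R^\ell$ define

$$h_\ell(x,y)=\big(Q(x),\ |y|^2-\ell x_0^2\big),\qquad d=\ell+r+1 .$$

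*Unsatisfiable instances.* Here $|Q(x)|\ge x_0^2/4$. If not, scale so that $x_0=1$. Each $x_i$ is then within $1/4$ of a sign, and a clause violated by these signs contributes at least $5/4$, a contradiction.

It follows that $w=(x,y)$ satisfies $|w|^2\le5d\,|h_\ell(w)|$. Thus $|h_\ell|$ is comparable to $|w|^2$, and

$$\lambda(h_\ell)=d/4,\qquad Z_{\mathbb R}(d)\le\mathbb P(|w|^2\le d/2)+e^{-d/200}\le2e^{-d/200}.\tag{4.1}$$

*Satisfiable instances.* Now $h_\ell$ vanishes on the graph $x=x^*|y|/\sqrt\ell$, which has codimension $r+1$. In any neighborhood of $0$, the set $\{|h_\ell|\le t\}$ therefore has volume at least a constant times $t^{r+1}$ for small $t$.

Consider also the event that $|y|^2\le2\ell$ and each coordinate of $x$ is within $d^{-3}$ of its value on the graph. It has prior probability at least $\frac12(cd^{-3})^{r+1}$, and $d|h_\ell|^2\le C$ on it. Hence

$$\lambda(h_\ell)\le(r+1)/2,\qquad F_{\mathbb R}(d)\le Cr\log d.\tag{4.2}$$

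With $\ell=r^{\lceil2/\varepsilon\rceil}$ and $r$ large, the values in (4.1) and (4.2) differ by a factor greater than $d^{1-\varepsilon}$. This proves parts 1 and 2.

### 4.2. Block-Affine Models

Put $y_j\in\mathbb R^k$ in block $j$. Add $x$ to block 1 and a copy $x'$ to block 2. Let $\tilde Q$ be an integer bilinear map with $\tilde Q(x,x)=Q(x)$. With $\sigma=\sum_jy_j$ and $\ell=(L-1)k$, define the block-affine map

$$f=\Big(\sigma,\ \ x-x',\ \ \tilde Q(x,x'),\ \ 2\sum_{i<j}\langle y_i,y_j\rangle+\ell x_0x_0'\Big).$$

Let $y^\perp\in\mathbb R^\ell$ be the orthogonal projection of $(y_1,\dots,y_L)$ onto $\{\sigma=0\}$. Then

$$2\sum_{i<j}\langle y_i,y_j\rangle=(1-1/L)|\sigma|^2-|y^\perp|^2 .$$

Near $0$, therefore, $|f|^2$ is comparable to $|\sigma|^2+|x-x'|^2+|h_\ell(x,y^\perp)|^2$. This gives $\lambda(f)=(k+r+1)/2+\lambda(h_\ell)$.

By (4.1) and (4.2), $\lambda(f)\ge(L+1)k/4$ for unsatisfiable instances, and $\lambda(f)\le k/2+r+1$ for satisfiable ones. With $k=r^2$, the ratio of these bounds tends to $(L+1)/2$. This proves part 3. ∎

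## 5. Conclusion

We studied evidence approximation in singular models without a resolution of singularities, and showed the following.

1. For weighted homogeneous complex models of bounded degree with a Gaussian prior, an explicit variational family attains the deterministic log evidence to any additive accuracy in polynomially many steps.
2. For real block-affine models with a fixed number $L\ge2$ of blocks, the best polynomial-time approximation ratio for the local RLCT lies between $(L+1)/2$ and $L$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
3. Under the same assumption, no polynomial-time method, variational or otherwise, approximates the RLCT of all real quadratic models within $d^{1-\varepsilon}$.

Several questions remain. We do not know the exact threshold between $(L+1)/2$ and $L$. We also do not know whether the cost in Theorem 3.1 can be made polynomial in $\log n$, or how far that theorem extends to the evidence of a random sample. Finally, our polynomial bounds are large, and we have not tested the algorithms numerically.

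## References

[1] D. Blei, A. Kucukelbir, and J. McAuliffe. Variational inference: A review for statisticians. *J. Amer. Statist. Assoc.*, 112, 2017.

[2] M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.

[3] S. Sheng, B. Wu, B. Zhu, S. Chewi, and A.-A. Pooladian. Theory and computation for structured variational inference. arXiv:2511.09897, 2025.

[4] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[5] A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

[6] S. Plummer, A. Bhattacharya, D. Pati, and Y. Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. *CPAL*, 2025.

[7] S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

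[8] E. Lau, Z. Furman, G. Wang, D. Murfet, and S. Wei. The local learning coefficient: a singularity-aware complexity measure. *AISTATS*, 2025.

[9] G. Sergeant-Perthuis, E. Tsigaridas, and J. Tsukahara. Exact algebraic computation of learning coefficients for two-dimensional singular models. arXiv:2608.20183, 2026.

[10] Q. Chen and K. Ye. Isotropy and completeness indices of multilinear maps. arXiv:2510.27387, 2025.

[11] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 113, 1965.

[12] B. Berndtsson. Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions. *Math. Ann.*, 312, 1998.

[13] D. Cordero-Erausquin. On Berndtsson's generalization of Prékopa's theorem. *Math. Z.*, 249, 2005.

[14] R. Neal. Annealed importance sampling. *Stat. Comput.*, 11, 2001.

[15] T. Salimans, D. Kingma, and M. Welling. Markov chain Monte Carlo and variational inference: bridging the gap. *ICML*, 2015.

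[16] C. Kiselman. The partial Legendre transformation for plurisubharmonic functions. *Invent. Math.*, 49, 1978.

[17] J.-J. Loeb. Action d'une forme réelle d'un groupe de Lie complexe sur les fonctions plurisousharmoniques. *Ann. Inst. Fourier*, 35, 1985.

[18] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Towards a theory of non-commutative optimization. *FOCS*, 2019.

[19] H. Derksen. The G-stable rank for tensors and the cap set problem. *Algebra Number Theory*, 16, 2022.

[20] G. Moshkovitz and D. Zhu. Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038, 2026.

[21] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.*, 34, 2001.

[22] M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.

[23] M. Dritschel and J. Rovnyak. The operator Fejér–Riesz theorem. In *A Glimpse at Hilbert Space Operators*. Birkhäuser, 2010.

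[24] C. Procesi. *Lie Groups: An Approach through Invariants and Representations*. Springer, 2007.

[25] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[26] G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.*, 732, 1979.

[27] D. Hanson. On the product of the primes. *Canad. Math. Bull.*, 15, 1972.

## A. Appendix

### A.1. Proof of Lemma 3.1

Write $U=U_k$ and $\mu=\mu_k$. The complex Hessian of $U$ is $I+(kn/S)J^*J\succeq I$, where $J$ is the Jacobian of $f$.

*Variance inequality.* Let $h$ be real, Lipschitz and invariant. Apply (H) to $\alpha=\bar\partial h$, so that $h-u$ is holomorphic. All the weights $a_k$ are positive, so the average of $h-u$ over the rotations is its value at $0$. Thus $h$ differs by a constant from the rotation average of $u$. The $L^2(\mu)$ norm of this average is at most that of $u$, and hence

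$$\mathrm{Var}_\mu h\le\mathbb E_\mu|\bar\partial h|^2=\tfrac14\mathbb E_\mu|\nabla h|^2.\tag{A.1}$$

*Comparison with the chain.* Now let $h$ be bounded and invariant. Define

$$\omega_w(\xi)=1_W(w+s\xi)e^{-Gs|\xi|},\qquad D(w)=\mathbb E\big[\omega_w(\xi)(h(w+s\xi)-h(w))^2\big].$$

The Dirichlet form of the chain satisfies $\mathcal E(h)\ge\frac14\mathbb E_\mu D$.

We claim that $\mathbb E\,\omega_w\ge1/14$. Write $w=tv$ with $|v|=1$ and $0\le t<R$. The event $\{\langle v,\xi\rangle\le-\frac12,\ |\xi|^2\le20d\}$ has probability at least $0.3-0.1$. On it, $Gs|\xi|\le1$ and $|w+s\xi|^2\le t^2-ts+20ds^2<R^2$. The claim follows.

Let $\tilde h(w)$ be the mean of $h(w')$ under the density on $W$ proportional to

$$\exp\big(-|w'-w|^2/(2s^2)-G|w'-w|\big).$$

Then $\tilde h$ is invariant and Lipschitz, and $(h-\tilde h)^2\le14D$. Its gradient is the covariance of $h(w')$ with a vector of norm at most $(|\xi|+1)/s$, where $w'=w+s\xi$. Since $\mathbb E(|\xi|+1)^2\le8d$, Cauchy–Schwarz gives $|\nabla\tilde h|^2\le14^2\cdot8d\,D/s^2$. By (A.1),

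$$\mathrm{Var}_\mu h\le2\mathbb E_\mu(h-\tilde h)^2+2\mathrm{Var}_\mu\tilde h\le\big(28+784d/s^2\big)\mathbb E_\mu D\le\mathcal E(h)/\gamma .$$

By density this holds for all invariant $h\in L^2(\mu)$. The chain is reversible and lazy, so its operator is positive semidefinite, and the norm bound follows. ∎

### A.2. Proof of Corollary 3.1

For a real multilinear form $T$ in $k$ blocks, let $b(T)=\mathbb Ee^{iT}$ under independent real standard Gaussians. This quantity is multiplicative over direct sums. Integrating out block $j$ gives $b(T)=\mathbb E\exp(-|\nabla_jT|^2/2)$. Composing any block with a linear contraction therefore cannot decrease $b$.

Take $k=L+1$ and $T(w,y)=\sum_iy_if_i(w)$. Then $Z_{\mathbb R}(n)=b(\sqrt nT)$ and $Z_{\mathbb C}(n)=b(\sqrt nT')$, where

$$T'=2^{1-k/2}\,\mathrm{Re}\,T(u_1+iv_1,\dots,u_k+iv_k).$$

Restricting to $v=0$ gives $F_{\mathbb R}(2^{1-L}n)\le F_{\mathbb C}(n)$.

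For the reverse bound put $X_{a,j}=\mathrm{Re}\big(e^{i\pi j/k}(u_a+iv_a)\big)$. Summing over roots of unity gives

$$T'=\frac{2^{k/2}}k\sum_{j=0}^{k-1}(-1)^jT(X_{1,j},\dots,X_{k,j}),\qquad\sum_j|X_{a,j}|^2=\frac k2\big(|u_a|^2+|v_a|^2\big).$$

So $T'$ is an isometric restriction of the direct sum of $k$ copies of $\pm k^{k/2-1}T$. This gives $F_{\mathbb C}(n)\le kF_{\mathbb R}(k^{k-2}n)$. Since $F_{\mathbb R}$ is concave and vanishes at $0$, both stated bounds follow.

By homogeneity, $|f|^{-2s}$ is integrable against the Gaussian exactly when it is integrable near $0$. Together with the local expansion (1.1), this gives $F_{\mathbb R}\sim\lambda\log n$ and $F_{\mathbb C}\sim\lambda_{\mathbb C}\log n$. The inequality $F_{\mathbb R}(2^{1-L}n)\le F_{\mathbb C}(n)$ yields $\lambda\le\lambda_{\mathbb C}$, and (2.1) yields $\lambda_{\mathbb C}\le2\lambda$. ∎

### A.3. Proof of Lemma 3.2

We use induction on the number of blocks. By the inductive hypothesis, $\psi(x)=\Psi(f_x)$ is continuous, nonnegative and psh, with logarithmic growth.

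*Convexity.* The function $\zeta\mapsto\mathbb E\psi(ge^{\zeta H}z)$ is subharmonic. It does not depend on $\mathrm{Im}\,\zeta$, because the law of $z$ is unitarily invariant. It is therefore convex in $t=\mathrm{Re}\,\zeta$. The log-determinant is affine in $t$, and $\|A_fge^{tH}\|_F^2$ is strictly convex because $A_f$ is injective.

*The minimizer.* Let $P=(A_f^*A_f)^{1/2}$ and $X=Pgg^*P$. Then

$$\Phi_f(g)=\log\det P^2+(\mathrm{tr}X-\log\det X-d_1)+\mathbb E\psi(gz).$$

This is nonnegative and coercive in $X$, so a minimizer exists. Any two covariances can be written as $gg^*$ and $ge^{2H}g^*$, so the optimal covariance is unique. Uniqueness and locally uniform coercivity make it continuous in $f$.

Adding an independent centered complex Gaussian cannot decrease the mean of a psh function. Hence $\mathbb E\psi(gz)$ is monotone in $gg^*$. If $X$ had an eigenvalue above $1$, lowering it to $1$ would decrease $\Phi_f$. Thus $\|g\|_{\mathrm{op}}\le\|A_fg\|_{\mathrm{op}}\le1$ at the minimizer.

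*The two bounds.* For $\|g\|_{\mathrm{op}}\le1$ we have

$$\|M_1g\|_F^2+\mathbb E\|f_{gz}\|^2\le\|f\|^2.\tag{A.2}$$

Taking $g=P^{-1}$ and applying Jensen's inequality gives the growth bound. If $g$ is optimal for $f$, then Minkowski's inequality, the inductive hypothesis and (A.2) for $f-f'$ give $\Phi_{f'}(g)^{1/2}\le\Psi(f)^{1/2}+\|f-f'\|$. This proves the Lipschitz bound.

*Plurisubharmonicity.* Consider a line $f+\zeta f'$. Approximate the optimal covariances on $|\zeta|=1$ uniformly by a positive definite trigonometric polynomial, and factor it as $g(\zeta)g(\zeta)^*$ by (FR). The function $\zeta\mapsto\Phi_{f+\zeta f'}(g(\zeta))$ is subharmonic on the disc, since $\log|\det g(\zeta)|$ is harmonic. So $\Psi(f)\le\Phi_f(g(0))$ is at most its mean on the circle. As the approximation improves, that mean tends to the mean of $\Psi(f+\zeta f')$. ∎

### A.4. Proof of Lemma 3.3

In this proof constants may depend on $d$ and $f$, but not on $n$.

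**Upper bound.** Let $J_j=\sqrt n\,\partial f/\partial w_j$, which does not depend on $w_j$. Put $V_j=\log\det(I+J_j^*J_j)$. Given $p^0=p\in\mathbb C^d$ and $z$, obtain $p^j$ from $p^{j-1}$ by adding $(I+J_j^*J_j)^{-1/2}z_j$ to block $j$, with $J_j$ evaluated at $p^{j-1}$. This is a flow for $\sqrt nf(p+\cdot)$, and its cost (3.1) is $\mathbb E\sum_jV_j(p^{j-1})$.

Fix a small ball $U$ about $0$, and let $\Omega=\{p\in U:|f(p)|\le n^{-1/2}\}$. For fixed $z$, each step is a shear and so preserves volume. It changes both the point and the value of $\sqrt nf$ by at most $|z_j|$. With $r=1+\sum_j|z_j|$, all images of $\Omega$ therefore lie in

$$E=\{w:|w|\le r,\ \sqrt n|f(w)|\le r\}.$$

A fiber of $E$ in block $j$ lies in a translate of the ellipsoid $|x|^2+|J_jx|^2\le8r^2$, so its volume is at most $Cr^{2d_j}e^{-V_j}$. Hence $\int_Ee^{V_j}\le Cr^{2d}$. By Jensen's inequality and (2.1),

$$\frac1{\mathrm{vol}\,\Omega}\int_\Omega V_j(p^{j-1})\,dp\le\log\frac{Cr^{2d}}{\mathrm{vol}\,\Omega}\le\lambda_{\mathbb C}\log n+2d\log r+C_U .$$

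Sum over $j$ and average over $z$. There is then a point $p_n\in U$ with $\Psi(\sqrt nf(p_n+\cdot))\le L\lambda_{\mathbb C}\log n+C_U'$. For $1<n_0<n$, convexity in $\log n$ and $\Psi\ge0$ give

$$\frac{\Psi(\sqrt{n_0}f(p_n+\cdot))-\Psi(f(p_n+\cdot))}{\log n_0}\le L\lambda_{\mathbb C}+\frac{C_U'}{\log n}.$$

Let $n\to\infty$, then shrink $U$ using the continuity of $\Psi$, and finally let $n_0\to\infty$. This proves $\rho\le L\lambda_{\mathbb C}$.

**Real and complex means.** Let $u$ be psh on $\mathbb C^e$ with $e\le d$, and suppose $u-2d\log_+|\cdot|$ is bounded above. We claim that, for real and complex standard Gaussians $x$ and $z$,

$$\mathbb Eu(x)\le\mathbb Eu(z)+C_d,\tag{A.3}$$

where $C_d$ depends only on $d$. Let $z_0$ maximize $u$ on the closed unit ball. The maximum principle on complex lines through $0$ shows that $v=u(z_0)+2d\log_+|\cdot|-u$ is nonnegative. In particular $\mathbb Eu(x)\le u(z_0)+C_d$.

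The sub-mean inequality gives $\mathbb Ev(z_0+\sqrt2z)\le C_d$. The density of $z$ is at most $3\cdot2^d$ times that of $z_0+\sqrt2z$, so $\mathbb Ev(z)$ is also bounded in terms of $d$. This proves (A.3).

**Lower bound.** For a real map, $\Phi_f(\bar g)=\Phi_f(g)$, so the optimal covariance is real by uniqueness. Use its real square root at each stage, with real Gaussian inputs. By (A.3) and induction, the cost (3.1) of this real flow exceeds $\Psi$ by at most a constant depending only on $d$. Applied to $\sqrt nf$, together with (3.3), this proves the statement about the ELBO.

It remains to localize. Fix $0<s<\lambda$, and a radius $\tau$ such that $|f|^{-2s}$ is integrable on the real ball $|w|\le\tau$. For small $\delta$ put $f^\delta(w)=f(\delta w)$. Dilating the optimal flow for $\sqrt nf$ by $1/\delta$ shows that $\Psi(\sqrt nf^\delta)\le\Psi(\sqrt nf)+d/\delta^2$.

The real flow $q$ for $\sqrt nf^\delta$ therefore has $-\mathrm{ELBO}(q)\le\frac\rho2\log n+C_\delta$. Its conditional covariances are at most $I$, so the ball $B=\{|w|\le\tau/\delta\}$ has $q(B)\ge1-d\delta^2/\tau^2$. Both terms of the negative ELBO are nonnegative. Splitting $q$ over $B$ and its complement thus gives

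$$-\mathrm{ELBO}(q(\cdot\mid B))\le\frac{-\mathrm{ELBO}(q)+\log2}{q(B)} .$$

The left side is at least $-\log\int_Be^{-n|f^\delta|^2/2}\varphi$. Since $e^{-t}\le C_st^{-s}$, this is at least $s\log n-C_{s,\delta}$. Letting $n\to\infty$, $\delta\to0$ and $s\to\lambda$ gives $\lambda\le\rho/2$. ∎

### A.5. Proof of Lemma 3.4

Fix $d$ and the output dimension. We prove the following claim for maps with $j$ blocks of given sizes, of total size at most $d$.

*Claim.* There are an integer $D\ge1$ and finitely many nonzero homogeneous integer polynomials $P_i$ in the coefficients of $f$ such that $\Theta(f)=D^{-1}\max_i\log|P_i(f)|^2$ satisfies

$$\Theta(f)-Cjd^2\le\Psi(f)\le\Theta(f)+C'.\tag{A.4}$$

Here $C$ is absolute, while $C'$ may depend on the dimensions but not on $f$.

The claim implies the lemma. By (A.4), $\rho$ is the largest value of $\deg P_i/D$ with $P_i(f)\ne0$. For integer $f$, the corresponding $P_i$ has $|P_i(f)|\ge1$. Hence $\Theta(\sqrt nf)\ge\rho\log n$.

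For $j=0$ take $P=1$. For the inductive step, let $P_i$, $D$ and $\Theta$ belong to the later blocks, and put $e=d_1$. Comparing (A.4) with the growth bound of Lemma 3.2 gives $\deg P_i\le dD$.

**Removing the expectation.** Split each polynomial $z\mapsto P_i(f_z)$ into homogeneous parts. Let $v$ be the list of the corresponding symmetric tensors, and let $|v|$ be the largest modulus of an entry. Then $|P_i(f_z)|\le|v|(1+\|z\|_1)^{dD}$.

Conversely, let $P$ have degree at most $k$ in $e$ variables, and let $a$ be one of its coefficients. Then $\mathbb E\log|P(z)|\ge\log|a|-Cek$. In one variable this follows by factoring $P$ and using $\mathbb E\log|z-t|\ge\log(1+|t|)-C$. The general case follows one variable at a time.

Apply both bounds after the substitution $z\mapsto gz$. For an absolute $C_1$ we obtain

$$\big|\mathbb E\,\Theta(f_{gz})-D^{-1}\log|v\circ g|^2\big|\le C_1d^2.\tag{A.5}$$

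**Removing the minimum.** Let $GL_e(\mathbb C)$ act on pairs by

$$(A,v)\mapsto\big(Ag,\ (\det g)^{-D}v\circ g\big).$$

By (I), the invariants are generated by finitely many polynomials $Q$ of the following form. Each contracts some rows of $A$, and $b=b(Q)\ge1$ tensors from $v$, against $bD$ Levi-Civita tensors, with repetitions allowed. Put $\Gamma=\max_Q|Q(A_f,v)|^{1/b}$.

At the minimizer $g$ of $\Phi_f$, the entries of $A_fg$ have modulus at most $1$. Each $Q$ is invariant and is a signed sum of at most $(e!)^{bD}$ products of entries. Therefore $\Gamma\le(e!)^D|\det g|^{-D}|v\circ g|$. With (A.4) and (A.5), this gives

$$\Psi(f)\ge D^{-1}\log\Gamma^2-2\log e!-e-C_1d^2-C(j-1)d^2.\tag{A.6}$$

For the reverse bound we use the shortest vectors of Kempf and Ness [26]. The unit vectors that are shortest in their orbits form a compact set. By (I), the generators have no common zero on it. Apply this, with homogeneity, to a shortest vector in an orbit closure. It shows that there is a $C_2$, depending on the dimensions, such that every orbit on which all $|Q|\le1$ contains a point of norm at most $C_2$.

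Apply this to $(A_f,v/\Gamma')$ for any $\Gamma'>\Gamma$. We obtain $g$ with $\|A_fg\|_F\le C_2$ and $|\det g|^{-D}|v\circ g|\le C_2\Gamma'$. Evaluating $\Phi_f$ at this $g$ gives

$$\Psi(f)\le D^{-1}\log\Gamma^2+C'.\tag{A.7}$$

**Clearing denominators.** The entries of $v$ are integer polynomials in $f$ divided by multinomial coefficients. Every binomial coefficient with top entry at most $k$ divides $\mathrm{lcm}(1,\dots,k)$, which is at most $3^k$ [27]. So all denominators divide $\Lambda=\mathrm{lcm}(1,\dots,dD)^d\le3^{d^2D}$.

Each row of $A_f$ is constant or linear in $f$, and each tensor in $v$ is homogeneous in $f$. Thus $\Lambda^bQ(A_f,v)$ is a homogeneous integer polynomial in $f$.

Let $b_0$ be a common multiple of the $b(Q)$. Take the nonzero polynomials $(\Lambda^bQ)^{b_0/b}$ as the new $P_i$, and $b_0D$ as the new $D$. The new $\Theta$ exceeds $D^{-1}\log\Gamma^2$ by a constant between $0$ and $2d^2\log3$. For a large enough absolute $C$, (A.6) and (A.7) prove the claim. ∎

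### A.6. Proof of Lemma 3.5

We use induction on the number of blocks. Below, $B_0$ and $B$ denote large enough polynomials in the input length.

*A bounded region.* Start at $g=2^{-b}I$, where $b$ is the least integer with $2^b\ge1+\|f\|$. There $\Phi_f\le B_0$. At any $g$ with $\Phi_f(g)\le B_0$ we have $\|M_1g\|_F^2\le B_0$, and each eigenvalue $\sigma$ of $gg^*$ satisfies $\sigma-1-\log\sigma\le B_0$. The same holds at the minimizer. The optimal covariance is therefore $ge^{2H}g^*$, with $H=\sum_kc_kH_k$ and $\sum_k|c_k|\le B$.

*Smoothness.* At such a $g$, the second derivative of $t\mapsto\Phi_f(g(I+tH_k))$ has modulus at most $B$ for $|t|\le1/4$. For the explicit terms of (3.2) this is immediate.

The expectation equals $\int\Psi(f_{gx})p_t(x)\,dx$, where $p_t$ is the density of $(I+tH_k)z$. Here $|\partial_t^2p_t|\le C(d+|x|^2)^2p_t$, and

$$0\le\Psi(f_{gx})\le d\log\big(1+\|f\|^2(1+|gx|^2)\big).\tag{A.8}$$

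The bound follows. The same differentiation shows that $\Phi_f$ is smooth.

*The search.* Let $\eta\le1/4$ be rational. Evaluate $\Phi_f$ within $\eta^2$ at $g$ and at every $g(I\pm\eta H_k)$. Move if some estimate is lower than the estimate at $g$ by more than $3\eta^2$, and stop otherwise. Each move lowers $\Phi_f$ by at least $\eta^2$, so there are at most $B_0/\eta^2$ moves. The entries of $g$ keep polynomial bit length.

At termination, no move lowers $\Phi_f$ by more than $5\eta^2$. Each derivative in a direction $gH_k$ then has modulus at most $(5+B)\eta$. Convexity along $ge^{tH}$ gives

$$\Phi_f(g)-\Psi(f)\le B(5+B)\eta .$$

It suffices to take $1/\eta$ polynomial in $B$ and $1/\varepsilon$, and to return the last estimate.

*The evaluations.* By (A.8), $\Psi(f_{gz})$ has polynomially bounded variance. By Chebyshev's inequality, polynomially many samples give the required accuracy and failure probability. By the Lipschitz bound of Lemma 3.2, the samples may be rounded to polynomially many bits.

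Each sampled value is computed by a recursive call with one block fewer. That call has polynomial input length, and inverse-polynomial accuracy and failure probability. A union bound over the calls, and the fact that the recursion has fixed depth $L$, complete the proof. ∎
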